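\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\dist}{\operatorname{dist}}
\allowdisplaybreaks

\title[Sharp error estimates for neural network traveling waves]{Sharp error estimates for traveling waves computed by neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Cho, Hwang and Son compute a traveling wave and its speed by training a neural network to minimize a residual loss $L$ on an interval $[-a,a]$. For the Keller--Segel model they prove convergence of the speed, and a bound for the profile that grows exponentially in $a/\varepsilon$, where $\varepsilon$ is the chemical diffusivity. We prove that the errors in the speed and in the profile, on the whole line, are at most $C\sqrt{aL}$, uniformly down to $\varepsilon=0$. The network is not assumed to be close to the wave. The rate is optimal, and we find the best leading constant for the speed. The error is equivalent to an integrated residual, with constants independent of $a$. For the Allen--Cahn model with relaxation and the Lotka--Volterra competition model, under natural range constraints, we bound the speed error by $C\sqrt L$ independently of $a$. The profile obeys the same bound if and only if the wave is not stationary.
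\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}
A traveling wave consists of a profile $W$, joining two states $w_\pm$, and a speed $s$ that is often unknown. Cho, Hwang and Son \cite{CHS} approximate $W$ by a neural network $W^{nn}$ and $s$ by a trainable number $s^{nn}$. They minimize a loss $L$ made of the squared $L^2$ residual on $[-a,a]$, boundary penalties, and a penalty that fixes the translation. The interval has to be long, so it matters how an error estimate depends on $a$.

Their main results concern the Keller--Segel model with small chemical diffusivity $\varepsilon>0$. By \cite[Theorem 3.8]{CHS}, the speed is accurate when $a$ is large and $L$ is below a threshold depending on $a$. In \cite[Theorem 3.11]{CHS}, the profile error at $z$ is bounded with an amplification factor $e^{K(z+a)}$, where $K\ge1/\varepsilon$. For their experiment with $\varepsilon=0.1$ and $a=200$, this factor is at least $e^{2000}$ at the center of the wave. For their experiments with $\varepsilon=0$ the bound is undefined. For their other two models they state similar exponential bounds, in which $|s^{nn}-s|$ is an input that is not estimated.

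We determine the actual relation between loss and error. Let $\Err$ be the uniform error of the profile on $\R$.
\begin{enumerate}
\item For the Keller--Segel model, whenever $aL$ is small,
\[
\Err\le C\sqrt{aL},\qquad |s^{nn}-s|\le\frac{\sqrt{2a}+C}{|w_+-w_-|}\sqrt L .
\]
This follows from a two-sided estimate, Theorem \ref{thm:main}. The constants stay bounded as $\varepsilon\to0$, and the state ahead of the wave may be a vacuum. Weighting the residual by $1+z^2$ removes the factor $\sqrt a$.
\item The order $\sqrt{aL}$ and the leading constant for the speed are optimal. On growing intervals, a bound on the loss forces convergence exactly when it is $o(1/a)$ (Theorem \ref{thm:sharp} and Corollary \ref{cor:iff}).
\item For the Allen--Cahn model with relaxation and the Lotka--Volterra model, $|s^{nn}-s|\le C\sqrt L$. If $s\ne0$, then also $\Err\le C\sqrt L$ (Theorems \ref{thm:AC} and \ref{thm:LV}). These results use range constraints that an output layer can enforce. Examples show that $s\neq0$ is necessary for the profile, and that the Lotka--Volterra speed bound fails if negative densities are allowed.
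\end{enumerate}
None of these estimates assumes that the network is monotone or close to $W$, and none contains a separate truncation error.

\subsection{Related Works}
Error bounds in terms of the residual are known for physics-informed networks in many settings (see \cite{HAB,HU,LHP,MFDL}). The problem here is a nonlinear connection problem with an unknown parameter, on an interval whose length tends to infinity.

The classical numerical analysis of such problems is due to Beyn \cite{Beyn} and to Friedman and Doedel \cite{FD}. It gives stability and exponentially small truncation errors in a neighborhood of a nondegenerate connecting orbit. Computer-assisted methods \cite{BS} validate an individual approximation by an additional fixed point computation. These local results do not say that every function with small loss is near the wave. Examples \ref{ex:three} and \ref{ex:sign} show that this can be false.

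The closest recent results concern viscous shocks. Lee \cite{Lee} finds the sharp, exponentially large, stability constant of the standard loss for the stationary Burgers equation with Dirichlet data, and studies integral constraints that locate the layer. His proof also integrates the residual and compares with a translate of the exact profile. That problem is scalar and has no unknown speed. Otmani, Azzouz, Groun and Ferrer \cite{OAGF} show that a shock smeared over a large width has squared residual of the order of the inverse width. This already indicates that a loss of size $C/a$ is not enough. Theorem \ref{thm:sharp} treats arbitrarily small values of $aL$ and gives the exact constant. Integrated residuals for the Burgers equation are studied in \cite{Oli} and the works cited there. To our knowledge, the exponential bounds of \cite{CHS} have not previously been replaced by global bounds with the correct dependence on $a$, for any of the three systems.

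Several of our tools are borrowed. The estimate of the Keller--Segel speed by integrating the equation comes from the proof of \cite[Theorem 3.8]{CHS}, where $\sqrt{2aL}$ already appears. The phase plane for the Allen--Cahn model, and its monotonicity in the speed, are used in \cite{LMPS}. For the competition model we use barriers of the type introduced by Fife and McLeod \cite{FM} and the sliding method \cite{BN}. The resulting speed bound is related to the minimax formulas in \cite{VVV}. Nearly stationary states with several layers are familiar from \cite{CP}.

\subsection{Outline of the paper}
Section \ref{sec2} describes the networks and the loss, and proves a scalar lemma. Section \ref{sec3} contains the main theorem for the Keller--Segel model and the proof of optimality. Sections \ref{sec4} and \ref{sec5} treat the Allen--Cahn and Lotka--Volterra models. Section \ref{sec6} lists what remains open.

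\section{Methodology}\label{sec2}
In each model, the profile $W=(U,V)$ is a function of $z=x-st$, with $W(\pm\infty)=w_\pm=(u_\pm,v_\pm)$. We put $\bar w=(\bar u,\bar v)=(w_++w_-)/2$ and normalize the wave by $U(0)=\bar u$. We always take $a\ge1$.

The positive constants $c,C$, and those implied by $O(\cdot)$, may change from line to line. They never depend on $a$ or on the approximation. Symbols introduced in Sections \ref{sec3}--\ref{sec5} are local to their section.

\subsection{Neural Network Model}\label{sec:net}
In \cite{CHS}, each component is a smooth network evaluated at $x-s^{nn}t$. It may be followed by a rescaled sigmoid, whose range is the open interval with the same center as the range of the exact component and three times its length. Our upper bounds hold for a larger class.

\begin{definition}
A \emph{candidate} is a pair $(W^{nn},s^{nn})\in C^2([-a,a];\R^2)\times\R$. We write $W^{nn}=(U^{nn},V^{nn})$, set $W^{nn}(z)=w_\pm$ for $\pm z>a$, and define
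\[
\Err=\sup_{z\in\R}|W^{nn}(z)-W(z)|.
\]
\end{definition}

Finite sums $\sum_i c_i\tanh(k_iz+b_i)$ are dense in $C^2([-a,a])$ by \cite[Theorem 2.1]{Li}. Apply this after composing with the inverse of the output sigmoid, as in \cite[Corollary 3.4]{CHS}. It follows that every candidate with values in the open output range is a $C^2$ limit of networks. The loss and the error are continuous in this norm. Hence all examples below can be realized by networks.

\subsection{Loss functions}
Let $R:[-a,a]\to\R^2$ be the result of inserting a candidate into the left side of the traveling wave system. The total loss of \cite{CHS} is
\[
L=Loss_{GE}+Loss_{Limit}+Loss_{BC}+Loss_{Trans},
\]
where
\begin{align*}
Loss_{GE}&=\int_{-a}^a|R|^2\,dz,& Loss_{Limit}&=\sum_\pm|W^{nn}(\pm a)-w_\pm|^2,\\
Loss_{BC}&=\sum_\pm|(W^{nn})'(\pm a)|^2,& Loss_{Trans}&=(U^{nn}(0)-\bar u)^2 .
\end{align*}
Both components enter $Loss_{BC}$, as in the proof of \cite[Theorem 3.6]{CHS}. As in the theorems of that paper, the integral is exact. For the models of Sections \ref{sec4} and \ref{sec5}, the training in \cite{CHS} uses a loss $\tilde L$ in which $Loss_{GE}$ is divided by $2a$. Our bounds apply to it through $L\le 2a\tilde L$.

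In the proofs, $\delta$ and $\eta$ are upper bounds for residuals. We may take them positive, since the value zero follows by a limit.

\subsection{The role of the translation loss}
The next lemma shows that fixing the position at one point controls it everywhere, however long the interval is.

\begin{lemma}\label{lem:scalar}
Let $\Lambda\geq1$, $0<\xi_+-\xi_-\le\Lambda$ and $\ell(\xi)=\min\{\xi-\xi_-,\xi_+-\xi\}$. Let $H$ be continuous, with $\Lambda^{-1}\ell\le H\le\Lambda\ell$ on $[\xi_-,\xi_+]$. Let $X:\R\to(\xi_-,\xi_+)$ solve $X'=H(X)$, with $\ell(X(0))\ge\Lambda^{-1}$. Suppose that $\tilde X\in C^1([-a,a])$ takes values in $[\xi_--\eta,\xi_++\eta]$, that $|\tilde X(0)-X(0)|\le\eta$, and that
\[
|\tilde X'-H(\tilde X)|\le\eta\quad\text{whenever }\tilde X\in[\xi_-,\xi_+].
\]
Then $|\tilde X-X|\le C\eta$ on $[-a,a]$, where $C$ depends only on $\Lambda$.
\end{lemma}

\begin{proof}
We may assume that $\eta$ is small. Wherever $\tilde X$ lies in $I=\{\ell\ge2\Lambda\eta\}$, we have $\tilde X'\ge H(\tilde X)/2>0$. So $\tilde X^{-1}(I)$ is an interval $[z_-,z_+]$ containing $0$. The function $\tilde X$ lies below $I$ before $z_-$ and above $I$ after $z_+$.

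The map $X$ is an increasing diffeomorphism onto $(\xi_-,\xi_+)$. On $[z_-,z_+]$ write $\tilde X(z)=X(\zeta(z))$. Then $|\zeta(0)|\le C\eta$ and
\[
|\zeta'-1|\le\frac{\eta}{H(\tilde X)}\le\frac{2\eta\tilde X'}{H(\tilde X)^2}.
\]
Integration gives
\[
|\zeta(z)-z|\le C\eta+C\eta\Big|\int_{\tilde X(0)}^{\tilde X(z)}\frac{d\xi}{\ell(\xi)^2}\Big|\le\frac{C\eta}{\ell(\tilde X(z))}\le C.
\]
The function $\log\ell(X)$ is $\Lambda$-Lipschitz on $\R$. Hence $X'\le C\ell(\tilde X(z))$ between $z$ and $\zeta(z)$, and so $|X(\zeta(z))-X(z)|\le C\eta$.

If $z_+<a$, then $\tilde X(z_+)=\xi_+-2\Lambda\eta$. Since $X$ increases, both $X$ and $\tilde X$ stay within $C\eta$ of $\xi_+$ on $[z_+,a]$. The interval $[-a,z_-]$ is treated in the same way.
\end{proof}

\section{Applications to the Keller--Segel Model}\label{sec3}
After the Hopf--Cole transformation, traveling waves of the Keller--Segel model with logarithmic sensitivity solve
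\begin{equation}\label{KS}
\begin{cases}
sU'+\chi(UV)'+DU''=0,\\
sV'-(\varepsilon V^2-U)'+\varepsilon V''=0.
\end{cases}
\end{equation}
Here $D,\chi>0$, $\varepsilon\ge0$, $u_->u_+\ge0$ and $v_-<v_+\le0$. The Rankine--Hugoniot conditions, which are necessary for a wave, say that
\[
j_1=u_\pm(s+\chi v_\pm),\qquad j_2=u_\pm+sv_\pm-\varepsilon v_\pm^2
\]
do not depend on the sign. With $m=(u_--u_+)/(v_+-v_-)$, they give
\begin{equation}\label{RH}
s+\chi v_\pm=\chi u_\mp/m,\qquad s-2\varepsilon v_\pm=m\mp\varepsilon(v_+-v_-).
\end{equation}
In particular $s>0$. We call $(D,\chi,\varepsilon,w_\pm,s)$ \emph{admissible} if these conditions hold and
\begin{equation}\label{Lax}
\varepsilon u_-<m^2.
\end{equation}
Condition \eqref{Lax} is automatic for $0\le\varepsilon\le\chi$. Indeed, \eqref{RH} gives $m\ge s\ge\chi u_-/m$, with $m>s$ if $\varepsilon>0$. It is also automatic for every $\varepsilon\ge0$ when $u_+=0$, because then $m^2-\varepsilon u_-=m(s-2\varepsilon v_+)$. So the setting of \cite{CHS} is included.

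Until the end of Section \ref{sec:theory}, \emph{all constants are uniform over compact sets of admissible parameters}. Such a set may contain points with $\varepsilon=0$ or $u_+=0$.

Integrating \eqref{KS} gives $BW'=G(W)$, where $B=\operatorname{diag}(D,\varepsilon)$ and
\[
G(u,v)=\big(j_1-u(s+\chi v),\ j_2-u-sv+\varepsilon v^2\big).
\]
The Jacobian of $G$ is
\[
J=-\begin{pmatrix}\alpha&\beta\\1&\gamma\end{pmatrix},\qquad \alpha=s+\chi v,\quad\beta=\chi u,\quad\gamma=s-2\varepsilon v .
\]
On the box $\mathcal K=[u_+,u_-]\times[v_-,v_+]$ we have $0\le\alpha\le s\le\gamma$ and $\beta\ge0$. By \eqref{RH},
\begin{equation}\label{det}
(\beta-\alpha\gamma)(w_\pm)=\mp\frac{\chi(v_+-v_-)}{m}\,(m^2-\varepsilon u_\mp).
\end{equation}
Let $\lambda_\pm$ be the largest root of $(D\lambda+\alpha)(\varepsilon\lambda+\gamma)=\beta$ at $w_\pm$, that is,
\[
\lambda_\pm=\frac{2(\beta-\alpha\gamma)}{D\gamma+\varepsilon\alpha+\sqrt{(D\gamma-\varepsilon\alpha)^2+4D\varepsilon\beta}}\,\bigg|_{w_\pm}.
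\]
Then $\lambda_+<0<\lambda_-$. Put $\kappa_\pm=\gamma(w_\pm)+\varepsilon\lambda_\pm\ge0$ and
\[
e_\pm=\frac{(-\kappa_\pm,1)}{D\kappa_\pm+\varepsilon},\qquad\text{so that}\qquad J(w_\pm)e_\pm=\lambda_\pm Be_\pm .
\]
These quantities are continuous in the parameters, also at $\varepsilon=0$, and $\kappa_-\ge s$.

The wave is known for small $\varepsilon$ \cite{LW} and for $u_+=0$ \cite{LLW}. We include the phase plane argument in order to cover all admissible parameters.

\begin{proposition}\label{prop:wave}
There is a wave $W$ with $U'<0<V'$ and $U(0)=\bar u$. Moreover, $|G(w)|\ge c\dist(w,\{w_-,w_+\})$ on $\mathcal K$.
\end{proposition}

\begin{proof}
On the curve $G_2=0$, the function $G_1$ is a polynomial in $v$ that vanishes at $v_\pm$. Comparing coefficients gives
\[
G_1=(v-v_-)(v-v_+)\big(\chi m-\varepsilon(s+\chi v)\big).
\]
The last factor is positive for $v\le v_+$, by \eqref{RH} and \eqref{Lax}. Thus $w_\pm$ are the only zeros of $G$ in $\mathcal K$. They are nondegenerate by \eqref{det}, and the lower bound follows by compactness.

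If $\varepsilon=0$, the system reduces to $U-u_+=s(v_+-V)$ and the logistic equation $DV'=\chi(V-v_-)(v_+-V)$.

If $\varepsilon>0$, then $w_-$ is a saddle. Take the branch of its unstable manifold that leaves in the direction $e_-$. The functions $P=-U'$ and $Q=V'$ are positive near $-\infty$ and satisfy
\begin{equation}\label{PQ}
DP'=-\alpha P+\beta Q,\qquad\varepsilon Q'=P-\gamma Q.
\end{equation}
So they stay positive while $W\in\mathcal K$. The orbit therefore cannot reach the side $u=u_+$, where $G_1\ge0$, or the side $v=v_+$, where $G_2\le0$. It converges monotonically to a zero of $G$, which must be $w_+$.
\end{proof}

\subsection{Loss Functions}
Put $\theta=s^{nn}-s$. The residual of a candidate is a derivative:
\begin{equation}\label{Rflux}
R=\big(B(W^{nn})'-G(W^{nn})+\theta W^{nn}\big)'.
\end{equation}
This suggests the quantity
\[
\delta=\max_{|z|\le a}\Big|\int_{-a}^zR\Big|+\Big(Loss_{Limit}+Loss_{Trans}+\sum_\pm|B(W^{nn})'(\pm a)|^2\Big)^{1/2},
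\]
which can be computed without knowing $W$ or $s$. We compare it with the full error
\[
\mathcal E=|s^{nn}-s|+\Err+\max_{[-a,a]}|B(W^{nn}-W)'|.
\]
We also write $L_w$ for the loss obtained from $L$ by replacing $Loss_{GE}$ with $\int_{-a}^a(1+z^2)|R|^2dz$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{CS}
\delta\le(\sqrt{2a}+C)\sqrt L,\qquad\delta\le C\sqrt{L_w}.
\end{equation}

\subsection{Theoretical Results}\label{sec:theory}
We first construct coordinates along and across the exact orbit. The transverse coordinate will be damped, and the other one will satisfy the hypotheses of Lemma \ref{lem:scalar}.

Let $\Pi(u,v)=\varepsilon v-Du$, $\xi_\pm=\Pi(w_\pm)$ and $X=\Pi(W)$. Since $X'>0$, we can define $\Gamma$ and $H$ on $(\xi_-,\xi_+)$ by
\[
\Gamma(X(z))=W(z),\qquad H(X(z))=X'(z).
\]
For $\pm(\xi-\xi_\pm)\ge0$ we set
\[
\Gamma(\xi)=w_\pm+(\xi-\xi_\pm)e_\pm,\qquad H(\xi)=\lambda_\pm(\xi-\xi_\pm).
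\]
Then $\Pi(\Gamma(\xi))=\xi$ for all $\xi\in\R$. Write $\Gamma'=(-p,q)$, with the convention $\Gamma'(\xi_\pm)=e_\pm$. Thus
\[
p,q\ge0,\qquad Dp+\varepsilon q=1.
\]
Let $\varrho(\xi)=\dist(\xi,[\xi_-,\xi_+])$, and let $\ell$ be as in Lemma \ref{lem:scalar}.

\begin{lemma}\label{lem:curve}
The following statements hold.
\begin{enumerate}
\item[(a)] $|\Gamma'|\le C$ and $|G(\Gamma)-HB\Gamma'|\le C\varrho^2$ on $\R$.
\item[(b)] $c\ell\le H\le C\ell$ on $[\xi_-,\xi_+]$.
\item[(c)] $p\ge c$ at the points of $(\xi_-,\xi_+)$ where $\Gamma_1\ge u_-/4$.
\item[(d)] With $\alpha,\beta,\gamma$ evaluated at $\Gamma(\xi)$,
\[
\omega:=\varepsilon q(\varepsilon\alpha+D\beta)+Dp(\varepsilon+D\gamma)\ge c\quad\text{whenever }\varrho(\xi)\le c.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the slope $k=-V'/U'=q/p$ along the wave. We claim that
\begin{equation}\label{slope}
k\ge c\ \text{ everywhere},\qquad k\le C\ \text{ if }\varepsilon\le D/2\text{ or }U\ge u_-/4.
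\end{equation}
If $\varepsilon=0$, then $k=1/s$. If $\varepsilon>0$, then $k(-\infty)=1/\kappa_-\in[c,C]$, and \eqref{PQ} gives
\[
\varepsilon k'=1-\Big(\gamma-\frac{\varepsilon\alpha}D\Big)k-\frac{\varepsilon\beta}Dk^2 .
\]
The right side is positive for $0<k\le c$, which proves the lower bound. If $\varepsilon\le D/2$, it is at most $1-sk/2$. If $\varepsilon\ge D/2$ and $U\ge u_-/4$, it is at most $1+Ck-\chi u_-k^2/8$. In both cases it is negative for $k\ge C$. Since $U$ decreases, this proves \eqref{slope}.

From $1=(D+\varepsilon k)p$ we obtain (c), and also $p\ge c$ on all of $(\xi_-,\xi_+)$ when $\varepsilon\le D/2$. Always $p\le1/D$. Also $q=kp\le C$ if $\varepsilon\le D/2$, and $q\le2/D$ otherwise. The function $G(\Gamma)-HB\Gamma'$ vanishes on $[\xi_-,\xi_+]$. On the two rays it is $O(\varrho^2)$, because $J(w_\pm)e_\pm=\lambda_\pm Be_\pm$. This proves (a).

On $[\xi_-,\xi_+]$ we have $H=|G_1(\Gamma)|+|G_2(\Gamma)|$. So (b) follows from Proposition \ref{prop:wave} and the Lipschitz bounds for $\Gamma$ and $\Pi$.

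For (d), first let $\xi\in(\xi_-,\xi_+)$. If $\varepsilon\le D/2$, then $\omega\ge D^2sp\ge c$. If $\varepsilon\ge D/2$, we use $V-v_-\ge c(u_--U)$, which follows from \eqref{slope}. It gives $\alpha+\beta\ge\chi(V-v_-+U)\ge c$. Hence $\omega$ is a convex combination of two numbers that are at least $c$. At $\xi_\pm$, the value of $\omega$ is continuous in the parameters. It is positive, since it equals $Ds$ when $\varepsilon=0$ and since $\alpha+\beta>0$ at $w_\pm$. Finally, $\omega$ is uniformly Lipschitz on the two rays.
\end{proof}

\begin{theorem}\label{thm:main}
There are $c,C>0$ such that, for every $a\ge1$, every candidate with $\delta\le c$ satisfies
\[
C^{-1}\delta\le\mathcal E\le C\delta .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the speed.} Integrating \eqref{Rflux} gives
\begin{equation}\label{speedid}
\theta\big(W^{nn}(a)-W^{nn}(-a)\big)=\int_{-a}^aR-\Big[B(W^{nn})'-G(W^{nn})\Big]_{-a}^a .
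\end{equation}
Since $G(w_\pm)=0$, the right side is $O(\delta)$. Hence $|\theta|\le C\delta$. Integrating only up to $z$, we get
\[
B(W^{nn})'=G(W^{nn})+r,\qquad r=-\theta(W^{nn}-w_-)+O(\delta).
\]
We do not yet have a bound for $W^{nn}$. However, for some constant $C_1$,
\begin{equation}\label{rbound}
|r_1|\le C_1\delta(1+|U^{nn}-u_-|),\qquad|r_2|\le C_1\delta(1+|V^{nn}-v_-|).
\end{equation}

\emph{Step 2: the candidate cannot leave $w_-$ in the wrong direction.} Let
\[
w_*=(u_*,v_*)=w_-+3C_1\delta\,J(w_-)^{-1}(1,-1).
\]
Then $G(w_*)=3C_1\delta(1,-1)+O(\delta^2)$. For small $\delta$ we therefore have $|w_*-w_-|\le C\delta\le1$, $u_*>0$, $G_1(w_*)>2C_1\delta$ and $G_2(w_*)<-2C_1\delta$. We claim that $W^{nn}$ never enters
\[
\mathcal T=\{u>u_*,\ v<v_*\}.
\]
Suppose that it does. Since $W^{nn}(a)\notin\overline{\mathcal T}$, there is a first later point at which $W^{nn}\in\partial\mathcal T$. If $U^{nn}=u_*$ and $V^{nn}\le v_*$ there, then
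\[
0\ge D(U^{nn})'\ge G_1(w_*)-2C_1\delta>0 .
\]
If $V^{nn}=v_*$ and $U^{nn}\ge u_*$ there, then
\[
0\le\varepsilon(V^{nn})'\le G_2(w_*)+2C_1\delta<0 .
\]
Both are impossible, also when $\varepsilon=0$.

\emph{Step 3: the candidate stays near the orbit.} The kernel of $\Pi$ is spanned by $n=(\varepsilon,D)$. So we can write
\[
W^{nn}=\Gamma(\tilde X)+yn,\qquad\tilde X=\Pi(W^{nn}),
\]
with a Lipschitz function $y$. At $z=-a$, both $y$ and $\tilde X-\xi_-$ are $O(\delta)$. Let $[-a,z_*]$ be the maximal subinterval of $[-a,a]$ on which $|y|\le\sqrt\delta$ and $\varrho(\tilde X)\le\sqrt\delta$. On it, $r=O(\delta)$ by \eqref{rbound}.

We have $Bn=\varepsilon D(1,1)$ and $Jn=-(\varepsilon\alpha+D\beta,\varepsilon+D\gamma)$. Taylor expansion and Lemma \ref{lem:curve}(a) give, almost everywhere on $[-a,z_*]$,
\begin{equation}\label{frame}
\big(\tilde X'-H(\tilde X)\big)\begin{pmatrix}-Dp\\ \varepsilon q\end{pmatrix}+\varepsilon Dy'\begin{pmatrix}1\\1\end{pmatrix}=-y\begin{pmatrix}\varepsilon\alpha+D\beta\\ \varepsilon+D\gamma\end{pmatrix}+O(\delta).
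\end{equation}
Possible corners of $\Gamma$ do not matter, because $\tilde X'=0$ almost everywhere on $\{\tilde X=\xi_\pm\}$. The scalar product of \eqref{frame} with $(\varepsilon q,Dp)$ is
\[
\varepsilon Dy'=-\omega y+O(\delta),
\]
and $\omega\ge c$ by Lemma \ref{lem:curve}(d). If $\varepsilon=0$, this says that $|y|\le C\delta$. If $\varepsilon>0$, it says that $(y^2)'\le0$ almost everywhere on $\{|y|\ge C\delta\}$, and again $|y|\le C\delta$. The scalar product of \eqref{frame} with $(-1,1)$ now gives
\begin{equation}\label{reduced}
|\tilde X'-H(\tilde X)|\le C\delta .
\end{equation}
By continuity this holds everywhere on $[-a,z_*]$.

Since $\lambda_+\le-c$, \eqref{reduced} implies $\tilde X\le\xi_++C\delta$. If $\tilde X=\xi_--t$ with $t>0$, then $W^{nn}=w_--te_-+O(\delta)$. The first component of $-e_-$ is at least $c$, and the second is at most $-c$. So this point lies in $\mathcal T$ unless $t\le C\delta$. By Step 2, we conclude that $|y|+\varrho(\tilde X)\le C\delta$ on $[-a,z_*]$. For small $\delta$ this is less than $\sqrt\delta$, and hence $z_*=a$.

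\emph{Step 4: the position along the orbit.} The translation penalty and Step 3 give $\Gamma_1(\tilde X(0))=\bar u+O(\delta)$. The function $\Gamma_1$ is nonincreasing, and $\Gamma_1(X(0))=\bar u\ge u_-/2$. So Lemma \ref{lem:curve}(c) gives $|\tilde X(0)-X(0)|\le C\delta$. Also $\ell(X(0))\ge c$, because $\Gamma$ is Lipschitz. Lemma \ref{lem:scalar} now yields $|\tilde X-X|\le C\delta$. Therefore
\[
|W^{nn}-W|\le|\Gamma(\tilde X)-\Gamma(X)|+C|y|\le C\delta\quad\text{on }[-a,a].
\]
In particular $|W(\pm a)-w_\pm|\le C\delta$. Since $U$ and $V$ are monotone, $\Err\le C\delta$. The identity $B(W^{nn}-W)'=G(W^{nn})-G(W)+r$ completes the proof that $\mathcal E\le C\delta$.

\emph{Step 5: the lower bound.} We now know that $\mathcal E\le1$ if $c$ is small. By \eqref{Rflux},
\[
\int_{-a}^zR=\Big[B(W^{nn}-W)'-G(W^{nn})+G(W)+\theta W^{nn}\Big]_{-a}^z=O(\mathcal E).
\]
Moreover $|W(\pm a)-w_\pm|\le\Err$, and so $BW'(\pm a)=G(W(\pm a))=O(\mathcal E)$. Thus the remaining terms of $\delta$ are $O(\mathcal E)$ as well.
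\end{proof}

\begin{corollary}\label{cor:loss}
Let $\Delta=|w_+-w_-|$. Every candidate with $aL\le c$ satisfies
\[
\mathcal E\le C\sqrt{aL},\qquad|s^{nn}-s|\le\frac{\sqrt{2a}+C}{\Delta}\sqrt L .
\]
Every candidate with $L_w\le c$ satisfies $\mathcal E\le C\sqrt{L_w}$.
\end{corollary}

\begin{proof}
The bounds for $\mathcal E$ follow from \eqref{CS} and Theorem \ref{thm:main}. By \eqref{speedid}, $|\theta|(\Delta-\sqrt{2L})\le(\sqrt{2a}+C)\sqrt L$. Since $|\theta|\le1$, the term $|\theta|\sqrt{2L}$ can be absorbed into $C\sqrt L$.
\end{proof}

\begin{remark}
The effect of truncation is left as future work in \cite[Section 6]{CHS}. The corollary needs no truncation term, because the loss itself controls $|W(\pm a)-w_\pm|$. Its hypotheses can be met for all large $a$. Indeed, for the restriction of the exact wave, $L=L_w$ is exponentially small in $a$, and Section \ref{sec:net} applies.
\end{remark}

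\subsection{Examples}
We now fix admissible parameters and show that Corollary \ref{cor:loss} is optimal. A wrong speed violates the Rankine--Hugoniot conditions. The construction spreads this defect evenly over the interval.

\begin{theorem}\label{thm:sharp}
There are $c,C,\nu>0$ with the following property. For all $a\ge C$ and $|\theta|\le c$, there is a network as in Section \ref{sec:net} with $s^{nn}=s+\theta$,
\[
\sqrt L\le\frac{\Delta|\theta|}{\sqrt{2a}}\Big(1+C|\theta|+\frac C{\sqrt a}\Big)+Ce^{-\nu a},\qquad\max_{[0,1]}|W^{nn}-W|\ge c|\theta| .
\]
\end{theorem}

\begin{proof}
Let $G_\theta(w)=G(w)-\theta(w-\bar w)$. By \eqref{det}, it has zeros $w_\pm(\theta)$ that depend smoothly on small $\theta$, with $w_\pm(0)=w_\pm$. There is a solution of $BW_\theta'=G_\theta(W_\theta)$ with $U_\theta(0)=\bar u$, such that $W_\theta\to W$ uniformly as $\theta\to0$ and
\[
|W_\theta-w_\pm(\theta)|+|W_\theta'|\le Ce^{-\nu|z|}\quad\text{for }\pm z\ge0 .
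\]
For $\varepsilon>0$, this is the persistence of a connection from a hyperbolic saddle to a hyperbolic sink: the local unstable manifold and the flow depend continuously on $\theta$, and a fixed neighborhood of $w_+$ is attracted to $w_+(\theta)$. For $\varepsilon=0$, the second equation defines a line, on which the first equation is logistic.

Choose a smooth $\varphi$ with $0\le\varphi\le|z|$, $\varphi=0$ on $[-1,1]$, and $\varphi=|z|$ for $|z|\ge2$. For $0\le\pm z\le a$ put
\[
\rho(z)=w_\pm\big(\theta-\theta\varphi(z)/a\big),\qquad e(z)=W_\theta(z)-w_\pm(\theta),\qquad W^{nn}=\rho+e .
\]
This function equals $W_\theta$ on $[-1,1]$, so it is smooth. We have $G_\theta(\rho)=-(\theta\varphi/a)(\rho-\bar w)$. Since $G$ is quadratic, with constant second derivative $G''$,
\[
B(W^{nn})'-G_\theta(W^{nn})=B\rho'+\frac{\theta\varphi}a(\rho-\bar w)-G''[\rho-w_\pm(\theta),e].
\]
By \eqref{Rflux}, $R$ is the derivative of this expression. Now
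\begin{gather*}
\rho-\bar w=\pm\tfrac12(w_+-w_-)+O(\theta),\qquad|\rho-w_\pm(\theta)|\le C|\theta z|/a,\\
|\rho'|\le C|\theta|/a,\qquad|\rho''|\le C|\theta\varphi''|/a+C\theta^2/a^2 .
\end{gather*}
It follows that
\[
\Big|R-\frac\theta{2a}(w_+-w_-)\Big|\le\frac{C|\theta|}a\Big(|\theta|+(1+|z|)e^{-\nu|z|}\Big).
\]
Since $\rho(\pm a)=w_\pm$, the other three terms of the loss are $O(\theta^2/a^2+e^{-2\nu a})$. This gives the bound for $L$.

Next, subtract the first equations for $W_\theta$ and $W$ and integrate over $[0,1]$. This gives
\[
|\theta|\,\Big|\int_0^1(U_\theta-\bar u)\Big|\le C\max_{[0,1]}|W_\theta-W| .
\]
As $\theta\to0$, the integral tends to $\int_0^1(U-\bar u)<0$. This proves the lower bound for the error.

For small $\theta$ the candidate takes values in the open output range. By Section \ref{sec:net} we can replace it with a network, after adjusting $c$ and $C$.
\end{proof}

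Let $a\to\infty$ and $\theta\to0$ with $|\theta|\ge e^{-\nu a/2}$. These networks then satisfy $\Err\ge c\sqrt{aL}$ and $|s^{nn}-s|\ge(1-o(1))\sqrt{2aL}/\Delta$. So neither the order in Corollary \ref{cor:loss} nor the leading constant for the speed can be improved.

\begin{corollary}\label{cor:iff}
Let $a_j\to\infty$ and $\eta_j>0$. The speed error tends to zero uniformly over all networks on $[-a_j,a_j]$ with $L\le\eta_j$ if and only if $a_j\eta_j\to0$. The same holds for the profile error.
\end{corollary}

\begin{proof}
Sufficiency is Corollary \ref{cor:loss}. If $a_j\eta_j$ is bounded away from zero along a subsequence, apply Theorem \ref{thm:sharp} with a fixed and sufficiently small $\theta\ne0$.
\end{proof}

\section{Applications to the Allen--Cahn Model with relaxation}\label{sec4}
Let $h(u)=u(1-u)(u-\alpha)$ with $0<\alpha<1$, and let $\tau\ge0$. The traveling wave system is
\begin{equation}\label{AC}
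\begin{cases}sU'+V'+h(U)=0,\\ U'+\tau sV'-V=0,\end{cases}\qquad w_-=(0,0),\quad w_+=(1,0).
\end{equation}
As in \cite{CHS}, we assume $\tau\max_{[0,1]}h'<1$. The maximum of $h'$ over $\R$ is attained in $[0,1]$, so $g:=1-\tau h'\ge g_0>0$ on $\R$. We use the following known result.

\begin{theorem}[\cite{LMPS}; see also {\cite[Theorem 4.1]{CHS}}]
There is a unique speed $s$ for which \eqref{AC} has a wave with $U$ increasing. It satisfies $\tau s^2<1$ and has the sign of $\alpha-\frac12$.
\end{theorem}

Fix $s_0\ge|s|$ with $\tau s_0^2<1$. Constants in this section may depend on $s_0$.

\begin{theorem}\label{thm:AC}
There are $c,C>0$ such that, for every $a\ge1$, every candidate with $|U^{nn}|\le2$, $|s^{nn}|\le s_0$ and $L\le c$ satisfies
\[
|s^{nn}-s|\le C\sqrt L .
\]
If $\alpha\ne\frac12$, it also satisfies $\Err\le C\sqrt L$.
\end{theorem}

The output layer of \cite{CHS} ensures $|U^{nn}|\le2$. No bound on $V^{nn}$ is needed.

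\subsection{Loss Functions}
We first convert the $L^2$ residual into a pointwise one. Put
\[
\sigma=s^{nn},\qquad\mu=1-\tau\sigma^2,\qquad M=\begin{pmatrix}\sigma&1\\1&\tau\sigma\end{pmatrix}.
\]
Let $\phi'+\phi=M^{-1}R$ with $\phi(-a)=0$. Then $\|\phi\|_\infty\le C\sqrt L$, and $(u,v)=W^{nn}-\phi$ satisfies
\[
M(u,v)'=(-h(u),v)+O(\sqrt L).
\]
Set $Q=(v+\tau\sigma h(u))/\sqrt\mu$ and $\gamma=\sigma/\sqrt\mu$. Denote by a dot the derivative in $\zeta=z/\sqrt\mu$. With $\eta=C\sqrt L$, we obtain
\begin{equation}\label{orbit}
|\dot u-Q|\le\eta,\qquad|\dot Q+\gamma g(u)Q+h(u)|\le\eta .
\end{equation}

An \emph{$\eta$-orbit with damping $\gamma$} is a $C^1$ curve $(u,Q)$ on a compact interval that satisfies \eqref{orbit} and $|u|\le3$, starts within $\eta$ of $(0,0)$, and ends within $\eta$ of $(1,0)$. The candidate gives such an orbit, with $|\gamma|\le\gamma_0:=s_0/\sqrt{1-\tau s_0^2}$.

\subsection{Theoretical Results}
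The exact wave satisfies \eqref{orbit} with $\eta=0$ and $\gamma_*=s/\sqrt{1-\tau s^2}$. Along it $Q>0$, since a zero of $Q\ge0$ would be an equilibrium. Both end points are saddles, and their invariant manifolds are smooth curves with finite nonzero slopes. So the orbit is a graph $Q=H(u)$. Continuing it along these manifolds, we find $\rho>0$ such that $H(u)/(u(1-u))$ is smooth and positive on $[-\rho,1+\rho]$. On this interval the function
\[
m:=h/H=-\gamma_*g-H'
\]
is smooth, and $m(u)(u-\alpha)\ge c(u-\alpha)^2$.

\begin{lemma}\label{lem:AC}
If $\eta\le c$ and there is an $\eta$-orbit with damping $|\gamma|\le\gamma_0$, then $|\gamma-\gamma_*|\le C\eta$.
\end{lemma}

\begin{proof}
Let $\theta=\gamma-\gamma_*$, and suppose that $\theta g_0\ge2K\eta$. We will choose $K$ large and then require $K\eta$ to be small. The constants below do not depend on $K$.

Put $b(u)=H(u)+K\eta(\alpha-u)$. The subset $\{b\ge-2\eta\}$ of $[-\rho,1+\rho]$ is an interval $[u_0,u_1]$, with $u_0\le-cK\eta$ and $u_1\le1-cK\eta$. Let $\tilde b=b$ on $[u_0,u_1]$ and $\tilde b=-2\eta$ to the left of $u_0$. For large $K$, the orbit starts in
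\[
\Omega=\{u<u_1,\ Q<\tilde b(u)\}
\]
and ends outside it. Consider the first time at which it meets $\partial\Omega$.

On the vertical ray $u=u_1$, $Q\le-2\eta$, we have $\dot u\le-\eta<0$. On the horizontal ray $u<u_0$, $Q=-2\eta$, we have $h(u)\ge\alpha|u|$, so $\dot Q\le C\eta-cK\eta<0$. On the arc $Q=b(u)$, $u_0\le u<u_1$,
\begin{align*}
\frac d{d\zeta}\big(Q-b(u)\big)&=K\eta\,m(u)(\alpha-u)-(\theta g-K\eta)Q+O(\eta)\\
&\le-K\eta\big(c(u-\alpha)^2+\max\{b(u),0\}\big)+C\eta .
\end{align*}
This is at most $-cK\eta+C\eta<0$, because $H(\alpha)>0$. At the corner $u=u_0$ we have $\dot u<0$, so the orbit would arrive from $u>u_0$, and the computation on the arc applies. In every case the sign contradicts a first exit from $\Omega$. Hence $\theta\le C\eta$.

The substitution
\begin{equation}\label{sym}
(u,Q)(\zeta)\mapsto(1-u,Q)(-\zeta)
\end{equation}
preserves the form of the problem, with $(\alpha,\gamma,\gamma_*)$ replaced by $(1-\alpha,-\gamma,-\gamma_*)$ and a harmless change in the bound for $|u|$. It gives $-\theta\le C\eta$.
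\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:AC}]
Since $d\gamma/d\sigma\ge1$, Lemma \ref{lem:AC} gives the speed bound. Now assume $\alpha\neq\frac12$, so that $\gamma_*\ne0$. Put $y=Q-H(u)$. While $u\in[-\rho,1+\rho]$ and $|y|\le1$, we have
\begin{equation}\label{ACy}
\dot y=m(u)y+O(\eta),\qquad\dot u=H(u)+y+O(\eta).
\end{equation}

Follow the orbit from its start. As long as $-\rho\le u\le\alpha/2$, we have $m\le-c$, and hence $|y|\le C\eta$. If $u$ reached $-K\eta$ during this time, with $K$ large, the orbit would lie in the quadrant $\{u\le-K\eta,\ Q\le-2\eta\}$. By the computations on the two rays in Lemma \ref{lem:AC}, it could never leave this quadrant, which is impossible. So $u\ge-C\eta$ until $u$ reaches $\alpha/2$.

Fix a small $\kappa>0$, and let $\zeta_1$ be the first time at which $u=1-\kappa$. Since $H>0$ on $[\alpha/2,1-\kappa]$, Gronwall's inequality in \eqref{ACy} shows that, for small $\eta$, the passage from $\alpha/2$ to $1-\kappa$ is monotone and takes time at most $C_\kappa$. Thus
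\[
|y|\le C_\kappa\eta,\quad-C\eta\le u\le1-\kappa\qquad\text{for }\zeta\le\zeta_1 .
\]
Let $\zeta_2$ be the last time at which $u=\kappa$. By \eqref{sym},
\[
|y|\le C_\kappa\eta,\quad\kappa\le u\le1+C\eta\qquad\text{for }\zeta\ge\zeta_2 .
\]

Suppose that $\zeta_1<\zeta_2$. Then $(u,-Q)(-\zeta)$, on $[-\zeta_2,-\zeta_1]$, is a $(C\kappa+C_\kappa\eta)$-orbit with damping $-\gamma$. Lemma \ref{lem:AC} gives $2|\gamma_*|\le C\kappa+C_\kappa\eta$. This is false if we fix $\kappa$ small and then take $\eta$ small.

So $\zeta_2\le\zeta_1$, and on the whole interval $|y|\le C\eta$ and $-C\eta\le u\le1+C\eta$. Returning to the variable $z$ and using the speed bound, we find
\[
u'=\frac{H(u)}{\sqrt{1-\tau s^2}}+O(\eta),\qquad v=\sqrt{1-\tau s^2}\,H(u)-\tau sh(u)+O(\eta).
\]
The exact wave satisfies these relations without error terms, and $u(0)=\frac12+O(\eta)$. Lemma \ref{lem:scalar} gives $|u-U|\le C\eta$ on $[-a,a]$, and then $|v-V|\le C\eta$. For $|z|>a$, use the monotonicity of $U$ and the bound $|V|\le CU(1-U)$.
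\end{proof}

\subsection{Examples}
The power $\sqrt L$ is optimal. The candidate $(W(\cdot+\theta),s+\theta)$ has both errors of order $|\theta|$, and $L\le C\theta^2$ for large $a$. The condition $s\ne0$ is also necessary for the profile bound.

\begin{example}\label{ex:three}
If $s=0$, then $W^r(z)=(U,-V)(-z)$ solves \eqref{AC} and runs from $w_+$ to $w_-$. Let $a=5T$ and $s^{nn}=0$. Let $W^{nn}$ equal $W(z)$ for $z<T$, $W^r(z-2T)$ for $T<z<3T$, and $W(z-4T)$ for $z>3T$. Join the pieces by smooth convex combinations on unit intervals around $T$ and $3T$. Near the junctions and near $\pm a$, the pieces converge in $C^2$ to the corresponding end states as $T\to\infty$. So $L\to0$. But $U^{nn}(3T)\to0$ while $U(3T)\to1$.
\end{example}

\section{Applications to the Lotka--Volterra Competition Model}\label{sec5}
Let $b,d>0$ and $h,k>1$. The traveling wave system is
\begin{equation}\label{LV}
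\begin{cases}U''+sU'+U(1-U-kV)=0,\\ dV''+sV'+bV(1-V-hU)=0,\end{cases}\qquad w_-=(0,1),\quad w_+=(1,0).
\end{equation}

\begin{theorem}[{\cite[Theorem 2.1]{Kan}}]
System \eqref{LV} has a wave with $U'>0>V'$. Every positive wave is a translate of it and has the same speed.
\end{theorem}

\begin{theorem}\label{thm:LV}
There are $c,C>0$ such that, for every $a\ge1$, every candidate with $0\le U^{nn},V^{nn}\le2$ and $L\le c$ satisfies
\[
|s^{nn}-s|\le C\sqrt L .
\]
If $s\ne0$, it also satisfies $\Err\le C\sqrt L$.
\end{theorem}

There is no restriction on $s^{nn}$. The range condition is enforced by an output sigmoid with range $(0,2)$.

\subsection{Loss Functions}
In the variables $Z=(U,1-V)$, the wave increases from $\mathbf 0=(0,0)$ to $\mathbf 1=(1,1)$. It solves $\mathcal N_sZ=0$, where
\begin{gather*}
\mathcal N_\sigma Y=\mathcal DY''+\sigma Y'+F(Y),\qquad\mathcal D=\operatorname{diag}(d_1,d_2)=\operatorname{diag}(1,d),\\
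F(Y)=\big(Y_1(1-Y_1+k(Y_2-1)),\ b(1-Y_2)(hY_1-Y_2)\big).
\end{gather*}
Inequalities for vectors are meant componentwise. An \emph{$\eta$-front of speed $\sigma$} is a function $Y\in C^2(I;\R^2)$ on an interval $I=[z_0,z_1]$ such that
\begin{gather*}
|\mathcal N_\sigma Y|\le\eta,\qquad-\eta\le Y_1\le3,\qquad-3\le Y_2\le1+\eta,\\
|Y(z_0)|,\ |Y(z_1)-\mathbf 1|,\ |Y'(z_0)|,\ |Y'(z_1)|\le\eta .
\end{gather*}

Given a candidate, let $\sigma=s^{nn}$ and $Z^{nn}=(U^{nn},1-V^{nn})$. Extend $\mathcal N_\sigma Z^{nn}=(R_1,-R_2)$ by zero, and let $\phi\in H^2(\R;\R^2)$ solve
\[
\mathcal D\phi''+\sigma\phi'-\phi=(R_1,-R_2).
\]
The Fourier symbols have modulus at least $1+d_i\xi^2$. Hence $\|\phi\|_{C^1}\le C\|\phi\|_{H^2}\le C\sqrt L$, uniformly in $\sigma$. On $[-a,a]$, the function $Y=Z^{nn}-\phi$ satisfies $\mathcal N_\sigma Y=F(Y)-F(Z^{nn})-\phi$. So $Y$ is an $\eta$-front of speed $s^{nn}$, with $\eta=C\sqrt L$.

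\subsection{Theoretical Results}

\begin{lemma}\label{lem:LV}
If $\eta\le c$ and there is an $\eta$-front of speed $\sigma$, then $|\sigma-s|\le C\eta$.
\end{lemma}

\begin{proof}
\emph{Step 1: bounds and extension.} At an interior maximum of $Y_1$ above $1$, we have $F_1(Y)\ge-\eta$, and so $Y_1\le1+(k+1)\eta$. At a negative interior minimum of $Y_2$, we have $F_2(Y)\le\eta$, and so $Y_2\ge-(h+1/b)\eta$.

Extend $Y$ by $\mathbf 0$ for $z\le z_0-1$, by $\mathbf 1$ for $z\ge z_1+1$, and by cubic Hermite interpolation on the two remaining intervals. The extension is $C^1$ and piecewise $C^2$. Outside $I$ it is within $C\eta$ of $\mathbf 0$ or $\mathbf 1$, and $|\mathcal N_sY|\le C\eta$ there. On all of $\R$, $-C_1\eta\le Y_i\le1+C_1\eta$.

\emph{Step 2: barriers.} Let $\psi_-=(1,2h)$ and $\psi_+=(2k,1)$. Then
\[
F'(\mathbf 0)\psi_-=(1-k,-bh)<0,\qquad F'(\mathbf 1)\psi_+=(-k,b(1-h))<0 .
\]
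Choose a smooth $\psi\ge\mathbf 1$ that equals $\psi_\pm$ for $\pm z\ge1$. Choose $M\ge1$ so that $F'(Z)\psi\le-c\mathbf 1$ for $|z|\ge M$. Put $Z^\pm=Z\pm K\eta\psi$, where $K>C_1$. If $K\eta$ is small, then, with constants independent of $K$,
\begin{equation}\label{barrier}
\begin{aligned}
\pm\mathcal N_sZ^\pm&\le-cK\eta\mathbf 1,&(Z^\pm)'&>0&&\text{for }|z|\ge M,\\
|\mathcal N_sZ^\pm|&\le CK\eta,&(Z^\pm)'&\ge c\mathbf 1&&\text{for }|z|\le M.
\end{aligned}
\end{equation}

\emph{Step 3: sliding.} By Step 1, the inequality $Y\le Z^+(\cdot+t)$ holds on $\R$ for large $t$ and fails for very negative $t$. Let $t^+$ be the least $t$ for which it holds. Likewise, let $t^-$ be the greatest $t$ for which $Z^-(\cdot+t)\le Y$. Each of the functions
\[
\Phi^\pm=\pm\big(Z^\pm(\cdot+t^\pm)-Y\big)\ge0
\]
has positive limits at both infinities. By the choice of $t^\pm$, each has a component $\Phi^\pm_i$ that vanishes at some point $z_*$. There its first derivative vanishes, and its one-sided second derivatives are nonnegative.

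The function $F_i$ is affine in the other variable, with slope $kY_1$ or $bh(1-Y_2)$. This slope is at least $-C\eta$. Therefore
\begin{equation}\label{contact}
\pm(\mathcal N_sZ^\pm)_i\pm(\sigma_*-s)(Z_i^\pm)'\ge-C_2\eta\quad\text{at }z_*+t^\pm,
\end{equation}
where $\sigma_*=\sigma$ if $z_*\in I$ and $\sigma_*=s$ otherwise. The constant $C_2$ does not depend on $K$ or $\sigma$. Fix $K$ so that $cK>C_2$, with $c$ as in \eqref{barrier}.

Choose the sign so that $\pm(\sigma-s)\le0$. Then \eqref{barrier} and \eqref{contact} force $|z_*+t^\pm|\le M$. So $Y_i(z_*)$ is bounded away from $0$ and $1$, and hence $z_*\in I$. Now \eqref{contact} gives $c|\sigma-s|\le(CK+C_2)\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:LV}]
Lemma \ref{lem:LV} gives the speed bound. In particular $s^{nn}$ is bounded. Since $Y$ and $\mathcal DY''+s^{nn}Y'$ are bounded, so is $Y'$. After multiplying $\eta$ by a constant, $Y$ is therefore an $\eta$-front of speed $s$. Repeat the construction of Lemma \ref{lem:LV} with $\sigma=s$. We obtain
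\begin{equation}\label{sandwich}
Z^-(\cdot+t^-)\le Y\le Z^+(\cdot+t^+)\quad\text{on }\R,
\end{equation}
and for both signs the contact point satisfies $|z_*+t^\pm|\le M$. We must show that $t^\pm=O(\eta)$.

\emph{Step 1: closeness near the contacts.} We claim that, for each $\Lambda\ge M$ and all $\eta$ small in terms of $\Lambda$,
\begin{equation}\label{harnack}
\|Y-Z(\cdot+t^\pm)\|_{C^1(\{|z+t^\pm|\le\Lambda\})}\le C_\Lambda\eta .
\end{equation}
The function $\Phi=\Phi^\pm$ satisfies
\[
\mathcal D\Phi''+s\Phi'+A\Phi=O(\eta),\qquad A=F'\big(\tfrac12(Y+Z^\pm(\cdot+t^\pm))\big).
\]
The matrix $A$ is bounded. On the window in \eqref{harnack}, its off-diagonal entries are at least $c_\Lambda>0$. The component that vanishes at $z_*$ thus satisfies $d_i\Phi_i''+s\Phi_i'\le C(\Phi_i+\eta)$ there. Multiply by $e^{s(z-z_*)/d_i}$ and integrate twice from $z_*$. This gives
\[
0\le\Phi_i(z)\le C_\Lambda\Big|\int_{z_*}^z(\Phi_i+\eta)\Big|,
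\]
and Gronwall's inequality yields $\Phi_i\le C_\Lambda\eta$ on the window.

Test the $i$th equation against a nonnegative smooth function that is supported in the window and equals one on a unit interval $I_0$. After integration by parts, we find $\int_{I_0}\Phi_j\le C_\Lambda\eta$ for the other component $\Phi_j$. The equation and the interpolation inequality $\|\Phi\|_{C^1}\le\epsilon\|\Phi''\|_{L^\infty}+C_\epsilon\|\Phi\|_{L^1}$ on $I_0$ then give $\|\Phi\|_{C^1(I_0)}\le C_\Lambda\eta$. Gronwall's inequality for $(\Phi,\Phi')$ extends this bound to the window, which proves \eqref{harnack}.

\emph{Step 2: there is only one front.} Evaluating \eqref{sandwich} at $z=-t^+$ gives $Z_1(t^--t^+)\le\frac12+C\eta$. Hence $t^--t^+\le C\eta$.

Suppose that $t^+-t^->2\Lambda$. By \eqref{harnack}, at the two ends of $[\Lambda-t^+,-\Lambda-t^-]$ the pair $(Y,Y')$ is within $C_\Lambda\eta$ of $(Z,Z')(\Lambda)$ and $(Z,Z')(-\Lambda)$, respectively. For small $\eta$ both ends lie in $[-a,a]$, since outside that interval $Y$ is within $C\eta$ of $\mathbf 0$ or $\mathbf 1$. The reflection $z\mapsto Y(-z)$ of this piece is then an $\eta'$-front of speed $-s$, where
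\[
\eta'=|Z(-\Lambda)|+|\mathbf 1-Z(\Lambda)|+|Z'(-\Lambda)|+|Z'(\Lambda)|+C_\Lambda\eta .
\]
Lemma \ref{lem:LV} gives $2|s|\le C\eta'$. Since $s\ne0$, this is false if we fix $\Lambda$ large and then take $\eta$ small. So $|t^+-t^-|\le2\Lambda$.

\emph{Step 3: conclusion.} Apply \eqref{harnack} with $2\Lambda$ in place of $\Lambda$, for both signs, at $z=-t^-$. This gives $|Z(t^+-t^-)-Z(0)|\le C\eta$, so $|t^+-t^-|\le C\eta$. By \eqref{sandwich}, $|Y-Z(\cdot+t^+)|\le C\eta$ on $\R$. Finally, $Y_1(0)=\frac12+O(\eta)$ gives $|t^+|\le C\eta$. Hence $\Err\le C\eta$.
\end{proof}

\subsection{Examples}
The power $\sqrt L$ is optimal for the same reason as in Section \ref{sec4}. If $s=0$, Example \ref{ex:three} applies with $W^r(z)=W(-z)$, so the profile bound fails. The output layer of \cite{CHS} has range $(-1,2)$ and permits negative densities. With that range, even the speed need not converge as $L\to0$.

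\begin{example}\label{ex:sign}
Let $\kappa>0$. Let $\tilde V$ solve $d\tilde V''+\kappa\tilde V'+b\tilde V(1-\tilde V)=0$ and leave the saddle $1$ downward. The energy
\[
\tfrac d2(\tilde V')^2+b\big(\tfrac12\tilde V^2-\tfrac13\tilde V^3\big)
\]
decreases from $b/6$ at the rate $\kappa(\tilde V')^2$. So $-\frac12<\tilde V<1$, the solution tends exponentially to $0$ at $+\infty$, and $\kappa\int_\R(\tilde V')^2=b/6$.

By reflection, there is a solution of $\tilde U''-\kappa\tilde U'+\tilde U(1-\tilde U)=0$ that runs from $0$ to $1$ within the same range. It satisfies $\kappa\int_\R(\tilde U')^2=1/6$, and we translate it so that $\tilde U(0)=\frac12$.

Take $a=2T$, $s^{nn}=0$ and $W^{nn}(z)=(\tilde U(z),\tilde V(z+T))$. The residual is
\[
R=\big(\kappa(U^{nn})'-kU^{nn}V^{nn},\ -\kappa(V^{nn})'-bhU^{nn}V^{nn}\big).
\]
As $T\to\infty$, the product $U^{nn}V^{nn}$ tends to zero in $L^2(\R)$, and the boundary penalties tend to zero. Hence $L\to\kappa(1+b)/6$. Since $\kappa$ is arbitrary, there are networks with range in $(-1,2)$, speed zero and arbitrarily small loss, whatever the true speed is.
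\end{example}

\section{Conclusion and future work}\label{sec6}
For the Keller--Segel model, the worst error at loss $L$ has order $\sqrt{aL}$. The factor $\sqrt a$ comes from the conservative form of the equations, and it disappears if the residual is integrated or weighted. For the two bistable models the order is $\sqrt L$, independently of the interval, provided that the wave moves and the range constraints hold.

Our estimates concern the exact integral loss. They do not bound the error of Monte Carlo quadrature, and they do not show that an optimizer reaches a small loss. Apart from the leading constant for the Keller--Segel speed, we have not evaluated the constants, which would be needed to certify a particular computation.

Two cases remain open. One is the borderline $\varepsilon u_-=m^2$ in \eqref{Lax}, where $\lambda_+=0$ and Lemma \ref{lem:scalar} does not apply. The other is the Allen--Cahn model without the restriction $|s^{nn}|\le s_0$.

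\begin{thebibliography}{99}

\bibitem{BN} H. Berestycki and L. Nirenberg, \emph{On the method of moving planes and the sliding method}, Bol. Soc. Brasil. Mat. \textbf{22} (1991), 1--37.

\bibitem{BS} J. B. van den Berg and R. Sheombarsing, \emph{Validated computations for connecting orbits in polynomial vector fields}, arXiv:1902.07833.

\bibitem{Beyn} W.-J. Beyn, \emph{The numerical computation of connecting orbits in dynamical systems}, IMA J. Numer. Anal. \textbf{10} (1990), 379--405.

\bibitem{CP} J. Carr and R. L. Pego, \emph{Metastable patterns in solutions of $u_t=\epsilon^2u_{xx}-f(u)$}, Comm. Pure Appl. Math. \textbf{42} (1989), 523--576.

\bibitem{CHS} S. W. Cho, H. J. Hwang, and H. Son, \emph{Traveling wave solutions of partial differential equations via neural networks}, arXiv:2101.08520.

\bibitem{FM} P. C. Fife and J. B. McLeod, \emph{The approach of solutions of nonlinear diffusion equations to travelling front solutions}, Arch. Rational Mech. Anal. \textbf{65} (1977), 335--361.

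\bibitem{FD} M. J. Friedman and E. J. Doedel, \emph{Numerical computation and continuation of invariant manifolds connecting fixed points}, SIAM J. Numer. Anal. \textbf{28} (1991), 789--808.

\bibitem{HU} B. Hillebrecht and B. Unger, \emph{Certified machine learning: A posteriori error estimation for physics-informed neural networks}, arXiv:2203.17055.

\bibitem{HAB} I. Huseynov, A. Ahmadova, and A. Bashirov, \emph{Reliable error estimation for PINNs: Lower and upper a posteriori bounds}, arXiv:2606.12050.

\bibitem{Kan} Y. Kan-on, \emph{Parameter dependence of propagation speed of travelling waves for competition-diffusion equations}, SIAM J. Math. Anal. \textbf{26} (1995), 340--363.

\bibitem{LMPS} C. Lattanzio, C. Mascia, R. G. Plaza, and C. Simeoni, \emph{Analytical and numerical investigation of traveling waves for the Allen--Cahn model with relaxation}, Math. Models Methods Appl. Sci. \textbf{26} (2016), 931--985.

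\bibitem{Lee} M.-S. Lee, \emph{When and why can integral constraints improve the accuracy of physics-informed neural networks?}, arXiv:2611.25515.

\bibitem{LLW} J. Li, T. Li, and Z.-A. Wang, \emph{Stability of traveling waves of the Keller--Segel system with logarithmic sensitivity}, Math. Models Methods Appl. Sci. \textbf{24} (2014), 2819--2849.

\bibitem{LW} T. Li and Z.-A. Wang, \emph{Steadily propagating waves of a chemotaxis model}, Math. Biosci. \textbf{240} (2012), 161--168.

\bibitem{Li} X. Li, \emph{Simultaneous approximations of multivariate functions and their derivatives by neural networks with one hidden layer}, Neurocomputing \textbf{12} (1996), 327--343.

\bibitem{LHP} S. Liu, X. Huang, and P. Protopapas, \emph{Residual-based error bound for physics-informed neural networks}, arXiv:2306.03786.

\bibitem{MFDL} A. Mukherjee, M. Fitzsimmons, D. C. Del Rey Fern\'andez, and J. Liu, \emph{Rigorous error certification for neural PDE solvers: From empirical residuals to solution guarantees}, arXiv:2603.19165.

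\bibitem{Oli} A. J. P. de Oliveira, \emph{Why PINNs misplace viscous Burgers shocks}, arXiv:2612.42766.

\bibitem{OAGF} K. Otmani, A. Azzouz, N. Groun, and E. Ferrer, \emph{Why physics-informed neural networks smear shocks: an analysis of the $L^2$ residual loss}, arXiv:2612.29023.

\bibitem{VVV} A. I. Volpert, V. A. Volpert, and V. A. Volpert, \emph{Traveling wave solutions of parabolic systems}, Transl. Math. Monogr. 140, Amer. Math. Soc., 1994.

\end{thebibliography}

\end{document}
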